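# EFFICIENT SELECTION OF SUBSET AUTOREGRESSIONS AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shibata asked whether the optimality of AIC for the order of an autoregression extends to the selection of a set of lags. We prove that it does for every list of lag sets satisfying the summability condition of his regression theorem. The innovations are independent and sub-Gaussian, and the transfer function is bounded away from zero and infinity. A model may contain $o(n/\log^4 n)$ lags, placed anywhere up to $n/2$.

We then prove converses which apply to every selection procedure. They concern Gaussian processes with no zero coefficient, and lags of order $o(n)$. Let $\rho$ be the exponential growth rate in $k$ of the number of listed models which have at most $k$ lags and contain a long initial run of lags. Efficient selection is possible from every sequence of sublists if and only if $\rho=0$, and AIC then achieves it. If $\rho>(1-\log 2)/2$, no procedure is efficient on the list itself, whatever its structure. This constant cannot be lowered.

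*Keywords*

Model selection, AIC, subset autoregression, asymptotic efficiency, lower bound.

## 1. INTRODUCTION

A model is selected from a list, and the list is itself a choice of the statistician. For a time series the usual list consists of the autoregressions of orders $1,2,\ldots$, in which a distant lag can be reached only by estimating the coefficients of all nearer lags. A list of subset autoregressions avoids this waste. But each added model is another opportunity for a poor fit to look good by chance. We therefore want to know whether AIC [1] still finds the best model, and how rich a list can be before no procedure finds it.

For nested autoregressions, Shibata [15] proved that AIC is asymptotically efficient. Ing and Wei [9] treated prediction of the observed realization, and Jirak and Köstenberger [10] allowed very general dependent innovations, again for nested models. For Gaussian regression, Shibata [16] proved efficiency over any list satisfying a summability condition; see also Li [12]. In [17, Section 6.1] he proposed the corresponding extension for subset autoregressions and noted that a proof was lacking. The closest results known to us are those of Ing, on subset predictors for processes of finite order [7] and on convergence rates of greedy selection with dependent data [8].

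In the other direction, a logarithmic inflation of the risk is unavoidable in regression on all subsets of orthogonal variables (Foster and George [6]). Birgé and Massart [3] showed that penalties of the size used by AIC fail on certain large lists. These results concern particular lists or particular criteria. We know of no earlier sharp bound on the growth of an arbitrary list from which an arbitrary procedure selects efficiently.

Sections 2 and 3 answer Shibata's question. Section 4 states the converses and shows that their constant is best possible. They are proved for a normal model in Section 5 and carried over to autoregressions in Section 6.

## 2. SUBSET AUTOREGRESSIVE MODELS

We observe $n=N+P$ values $z_{1-P},\ldots,z_N$ of a stationary process
$$z_t=\sum_{j\ge1}a_jz_{t-j}+\varepsilon_t .$$
The innovation variance is taken to be 1, since neither the estimated coefficients nor the model selected by AIC depends on the scale. For $v\in\ell^2$ put $z_t(v)=\sum_{j\ge1} v_jz_{t-j}$ and
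$$\langle v,w\rangle=\mathrm E\,z_t(v)z_t(w),\qquad \langle v,w\rangle_N=\frac1N\sum_{t=1}^Nz_t(v)z_t(w).$$
The corresponding norms are $\|\cdot\|$ and $\|\cdot\|_N$. By $|\cdot|$ we denote the Euclidean norm of a vector or the size of a set. The $j$th unit vector is $1_j$, and $v_S$ is $v$ with its coordinates outside $S$ put to zero.

A model is a set $S$ of lags. The nonempty list $\mathbf J_n$ consists of subsets of $\{1,\ldots,P\}$ with at most $p$ elements, where $1\le p\le P$. Let $\hat a(S)$ minimize $\sum_{t=1}^N(z_t-z_t(v))^2$ over vectors $v$ supported by $S$, and let $\mathrm{RSS}(S)$ be the minimum. Then
$$\mathrm{AIC}(S)=N\log\{\mathrm{RSS}(S)/N\}+2|S|.$$
Let $a(S)$ be the projection of $a$, for the norm $\|\cdot\|$, on the vectors supported by $S$. Define
$$L(S)=N\|\hat a(S)-a\|^2,\qquad B(S)=N\|a(S)-a\|^2,\qquad R(S)=B(S)+|S|.$$
Thus $L(S)/N$ is the excess error in predicting an independent realization. As in [15], the benchmark is $R^*=\min_{S\in\mathbf J_n}R(S)$.

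The process and the list may both vary with $n$, but the constant $\kappa$ in the following assumptions is fixed.

**A1.** The function $A(\zeta)=1-\sum a_j\zeta^j$ is analytic with $1/\kappa\le|A(\zeta)|\le\kappa$ for $|\zeta|<1$, and $z_t$ is the moving average of $\varepsilon_t,\varepsilon_{t-1},\ldots$ with transfer function $1/A$.

**A2.** The $\varepsilon_t$ are independent and identically distributed, with mean 0, variance 1 and $\mathrm E\exp(\varepsilon_t^2/\kappa^2)\le2$.

**A3.** $p(\log 2p)^2(\log 2P)^2/N\to0$.

**A4.** $\sum_{S\in\mathbf J_n}e^{-\lambda R(S)}\to0$ for every $\lambda>0$.

A1 implies $|v|/\kappa\le\|v\|\le\kappa|v|$. A3 holds if $P\le n/2$ and $p=o(n/\log^4n)$. A4 is the condition of [16].

**Theorem 2.1**

*Assume A1 to A4, and let $\hat S$ minimize AIC over $\mathbf J_n$. Then, in probability,*
$$\max_{S\in\mathbf J_n}\left|\frac{L(S)}{R(S)}-1\right|\to0\qquad\text{and}\qquad \frac{L(\hat S)}{R^*}\to1 .$$
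*In particular, $R^*$ is an asymptotic lower bound for the loss of every selection, and AIC attains it.*

For a fixed process of infinite order we have $R^*\to\infty$. Indeed, for $|S|\le k$, the bias $B(S)$ is at least $N/\kappa^2$ times the sum of all but the $k$ largest $a_j^2$. Hence A4 holds for such a process if the number of models with $k$ lags is $e^{o(k)}$, uniformly in $n$.

**Example 2.1**

Given a period $s$, which may depend on $n$, take the positive lags $i+sj$ with $(i,j)$ in a Young diagram contained in $\{0,\ldots,s-1\}\times\{0,1,\ldots\}$. Each season then has its own order, and the orders are nonincreasing. There are $e^{O(\sqrt k)}$ such models of size $k$, so A4 holds for every fixed process of infinite order.

**Example 2.2**

Take the sets $\{1,\ldots,q\}$ with up to $s$ arbitrary further lags added. The sum in A4 is at most $(P+1)^s\sum_q e^{-\lambda\max(q,R^*)}$. Thus A4 holds if $s\log 2P=o(R^*)$, with $s\ge1$.

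## 3. OPTIMALITY OF AIC

A4 calls for error probabilities which are exponentially small in $R(S)$. Sample covariances do not satisfy such bounds in large models. We therefore control all the sample covariances on a single event, and use martingale inequalities inside that event. In this section $c,C$ and the constants in $O(\cdot)$ depend only on $\kappa$.

### 3.1. Sample covariances

**Lemma 3.1**

*Assume A1 to A3, and let $e=e_n\in\ell^2$ be nonrandom. There are numbers $\delta=\delta_n\to0$ and events $E_n$, with $\mathrm P(E_n)\to1$, on which*
$$|\langle v,w\rangle_N-\langle v,w\rangle|\le\delta\|v\|\|w\|,\qquad |\langle v,e\rangle_N-\langle v,e\rangle|\le\delta\|v\|\|e\|$$
*for all $v,w$ supported by a common set of at most $2p$ lags in $\{1,\ldots,P\}$.*

*Proof.* Write $N^{-1/2}(z_1(v),\ldots,z_N(v))'=M_v\varepsilon$. The matrix $M_v$ is linear in $v$. Its Frobenius norm is $\|v\|$, and its operator norm is at most $\kappa N^{-1/2}[v]$, where $[v]=\sup_\omega|\sum v_je^{ij\omega}|$. The bounds used below do not depend on the number of columns, so they apply to $M_v$ by truncation.

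We use Theorem 3.1 of Krahmer, Mendelson and Rauhut [11]. Suppose a set of matrices has radius $d_F$ in the Frobenius norm and radius $d_O$ in the operator norm. Let $\gamma$ be the integral over $x>0$ of the square root of its metric entropy at radius $x$ in the operator norm. Then, under A2,
$$\sup_M\big||M\varepsilon|^2-\mathrm E|M\varepsilon|^2\big|=O_p(\gamma^2+\gamma d_F+d_Fd_O).$$
We apply this to the $M_v$ for which $|v|\le1$ and $v$ has at most $q=2p$ nonzero coordinates. Here $d_F\le\kappa$ and $d_O\le\kappa\sqrt{q/N}$.

The entropy is bounded as in [11, Section 4]. For $x\le1$, a volume argument bounds the entropy of these vectors in the norm $[\cdot]$ by $Cq\log(2P/x)$. For $1\le x\le\sqrt q$, represent $v$ as the mean of a random vector with values $0$ and $\pm\sqrt q\,1_j$. The average of $l$ independent copies has expected distance at most $C(q\log(2P)/l)^{1/2}$ from $v$. This follows by symmetrization, since $[\cdot]$ is comparable to a maximum over $CP$ frequencies. There are at most $(2P+1)^l$ such averages, so the entropy is at most $Cqx^{-2}(\log 2P)^2$. Therefore
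$$\gamma\le C\sqrt{p/N}\,\log (2p)\log (2P)\to0.$$
The first inequality follows, because the norm of a symmetric form is determined by its diagonal.

For the second, $\langle 1_j,e\rangle_N$ is a quadratic form in $\varepsilon$ whose matrix has Frobenius norm at most $\kappa\|e\|/\sqrt N$. By the Hanson–Wright inequality [13], it deviates from its mean by more than $x\|e\|/\sqrt N$ with probability at most $2e^{-cx}$, for $x\ge1$. The largest deviation over $j\le P$ is thus $O_p(\|e\|\log(2P)/\sqrt N)$. Now use $\sum|v_j|\le\kappa\sqrt{2p}\,\|v\|$ and A3. ∎

### 3.2. Scores

We may assume $\delta\le1/2$. Put
$$Z(v)=\sum_{t=1}^Nz_t(v)\varepsilon_t,\qquad W(S)=\max_{v=v_S\ne0}\frac{Z(v)^2}{N\|v\|^2},\qquad W(\emptyset)=0.$$
By A2 and successive conditioning, $\exp\{sZ(v)-Cs^2N\|v\|_N^2\}$ has expectation at most 1 for every real $s$. Hence, for $v$ as in Lemma 3.1,
$$\mathrm P(E_n,\ |Z(v)|>x)\le2\exp\{-cx^2/(N\|v\|^2)\}.\tag{3.1}$$

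**Lemma 3.2**

*Let $S\in\mathbf J_n$ and $k=|S|$. For $0<s\le c$ and $x>0$,*
$$\mathrm P\big(E_n,\ |W(S)-k|>\delta k+Cs(W(S)+k)+x/s\big)\le2e^{-x}.\tag{3.2}$$
*If the innovations are normal, then also*
$$\mathrm P(E_n,\ W(S)\ge x)\le(2+\delta)^{k/2}e^{-x/(4+2\delta)},\qquad \mathrm P(E_n,\ W(S)\le x)\le\Big(\frac{1+\delta}2\Big)^{k/2}e^{x/(2-2\delta)}.\tag{3.3}$$

*Proof.* Let $v_1,\ldots,v_k$ be a basis of the vectors supported by $S$, orthonormal for $\langle\cdot,\cdot\rangle$. Put
$$x_t=N^{-1/2}(z_t(v_1),\ldots,z_t(v_k))',\qquad X_t=\sum_{i\le t}x_i\varepsilon_i,\qquad V_t=\sum_{i\le t}x_ix_i'.$$
Then $W(S)=|X_N|^2$, and $(1-\delta)I\le V_N\le(1+\delta)I$ on $E_n$. Replace $x_t$ by 0 from the first time at which $V_t\le(1+\delta)I$ fails. The new $x_t$ are still predictable, and nothing changes on $E_n$.

For $s\neq0$ of either sign let $Q_t=s(I+\gamma sV_t)^{-1}$, with a constant $\gamma>0$ to be chosen. Put $q_t=x_t'Q_tx_t$ and $b_t=x_t'Q_tX_{t-1}$. Since $Q_{t-1}^{-1}=Q_t^{-1}-\gamma x_tx_t'$, the formula for a rank one update gives
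$$X_t'Q_tX_t-X_{t-1}'Q_{t-1}X_{t-1}=2b_t\varepsilon_t+q_t\varepsilon_t^2-\frac{\gamma b_t^2}{1-\gamma q_t}.\tag{3.4}$$
A2 and the Schwarz inequality give $\mathrm E\exp(2b\varepsilon_t+q\varepsilon_t^2)\le\exp\{q+C_1(b^2+q^2)\}$ for all $b$ and all small $|q|$. Take $\gamma=2C_1$, and take $|s|$ so small that this bound applies and $|\gamma q_t|\le1/2$. Then $\exp\{X_t'Q_tX_t-\sum_{i\le t}(q_i+C_1q_i^2)\}$ is a supermartingale. Since $Q_t=sI+O(s^2)$ and $|x_t|^2\le2$, we obtain
$$\mathrm E\exp\{s(|X_N|^2-\operatorname{tr}V_N)-Cs^2(|X_N|^2+k)\}\le1.$$
Markov's inequality, for both signs of $s$, gives (3.2).

For normal innovations take $\gamma=1$ and $s\ge-1/2$. Then $1-q_t=\det(I+sV_{t-1})/\det(I+sV_t)>0$. By (3.4),
$$\det(I+sV_t)^{-1/2}\exp(X_t'Q_tX_t/2)$$
is a martingale; for $s>0$ it is the familiar mixture martingale [5]. The choices $s=1$ and $s=-1/2$ give (3.3). ∎

### 3.3. Proof of Theorem 2.1

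Let $S^*$ minimize $R$, and apply Lemma 3.1 with $e=a-a(S^*)$. Write $a-a(S)=e+d_S$. The vector $d_S$ is supported by $S\cup S^*$, and
$$N\|e\|^2\le R(S),\qquad N\|d_S\|^2\le4R(S).$$
We work on $E_n$, and omit the argument $S$ where convenient.

The error $\Delta=\hat a(S)-a(S)$ satisfies the normal equations
$$\langle\Delta,v\rangle_N=Z(v)/N+\langle e+d_S,v\rangle_N\qquad(v=v_S).$$
Since $\langle e+d_S,v\rangle=0$, the last term is at most $3\delta(R/N)^{1/2}\|v\|$ in absolute value. It follows that $N\|\Delta\|^2$ and $N\|\Delta\|_N^2$ both equal $W+O(\delta)(R+W)$. Moreover, $\mathrm{RSS}=\sum_t(\varepsilon_t+z_t(e+d_S))^2-N\|\Delta\|_N^2$. Expanding the square, we find
$$\begin{aligned}L(S)&=B+W+O(\delta)(R+W),\\ \mathrm{RSS}(S)&=D+B+2Z(d_S)-W+O(\delta)(R+W),\end{aligned}\tag{3.5}$$
where $D=\sum_t(\varepsilon_t+z_t(e))^2-N\|e\|^2$ does not depend on $S$. So far A4 has not been used.

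Fix a small $s$. Apply (3.1) with $x=sR(S)$ and (3.2) with $x=s^2R(S)$. By A4, the exceptional probabilities have a sum over the list which tends to zero. Since $s$ is arbitrary,
$$\max_S\frac{|Z(d_S)|+\big|W(S)-|S|\big|}{R(S)}=o_p(1).$$
Hence $L=R+o_p(R)$ and $\mathrm{RSS}=D+B-|S|+o_p(R)$, uniformly in $S$.

We have $\mathrm E\|e\|_N^2=\|e\|^2\le R^*/N$ and $\mathrm EZ(e)^2=O(N)$. Thus $D/N=1+o_p(1)+O_p(R^*/N)$, and
$$\mathrm{RSS}(S)/N=1+o_p(1)+O_p(R(S)/N)\tag{3.6}$$
uniformly in $S$. Because $p/N\to0$,
$$Ne^{\mathrm{AIC}(S)/N}=\mathrm{RSS}(S)\,e^{2|S|/N}=D+R(S)(1+o_p(1))$$
uniformly in $S$. Therefore $R(\hat S)/R^*\to1$ in probability, which completes the proof. ∎

## 4. LIMITS OF EFFICIENT SELECTION

### 4.1. Growth rate of a list

From now on we fix a nonempty collection $\mathbf J$ of finite sets of lags. The list $\mathbf J_n$ consists of its members which lie in $\{1,\ldots,P\}$ and have at most $p$ elements. We assume A3, together with $p\to\infty$ and $P=o(n)$.

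Call a process *regular* if it does not vary with $n$, its innovations are normal, $\sum|a_j|<\infty$, $A$ has no zero in the closed unit disc, and no $a_j$ is zero. Regular processes satisfy the assumptions of [17, Theorem 6.1].

A selection is any sequence of measurable functions $\tilde S$ of the observations, with values in the lists. It is *efficient* if, for every regular process,
$$L(\tilde S)\big/\min_SL(S)\to1\quad\text{in probability},$$
where the minimum is over the same list. The conclusion of Theorem 2.1 implies this convergence.

For a regular process, a model which omits a fixed lag has a bias of order $N$. We therefore count only models with a long initial run. Let $\nu_m(k)\le\infty$ be the number of $S\in\mathbf J$ with $\{1,\ldots,m\}\subset S$ and $|S|\le k$. Define
$$\rho=\inf_m\ \limsup_{k\to\infty}\frac{\log^+\nu_m(k)}k,\qquad \rho^*=\frac{1-\log2}2=0.1534\ldots$$

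**Theorem 4.1**

*Under the assumptions of this section, the following statements hold.*

*a) If $\rho=0$, AIC is efficient on every sequence of nonempty sublists of $\mathbf J_n$.*

*b) If $\rho>0$, there is a sequence of nonempty sublists of $\mathbf J_n$ on which no selection is efficient.*

*c) If $\rho>\rho^*$, no selection is efficient on $\mathbf J_n$.*

*d) Every number in $(0,\rho^*)$ is the growth rate of a collection on which AIC is efficient, and of another on which no selection is efficient.*

The failures are not confined to exceptional processes. In each negative case we find $r,c>0$ such that, for any selection,
$$\mathrm P\big(L(\tilde S)>(1+c)\min_SL(S)\big)>c\quad\text{for infinitely many }n\tag{4.1}$$
for all $a$ in the ball $\sum|a_j|\le r$, outside a set of the first category.

The collection of all finite sets has $\rho=\infty$. Thus [17, Theorem 6.1] does not extend to all subsets of $\{1,\ldots,P\}$, even when $P=o(\sqrt n)$, and no other criterion can repair it.

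The constant $\rho^*$ has two meanings. It is the exponent of $\mathrm P(\chi^2_k>2k)$, and so governs the overfitting of AIC, much as in block thresholding [4]. It is also the Kullback–Leibler number of $N(0,2)$ relative to $N(0,1)$. This bounds the information which a coefficient, just large enough to be worth estimating, carries about its own position. The first meaning yields the efficient example in d), and the second yields c).

### 4.2. Proof of the positive statements

*Proof of a).* Given $\lambda>0$, choose $m$ for which the upper limit in the definition of $\rho$ is less than $\lambda/2$. The models containing $\{1,\ldots,m\}$ contribute at most $e^{-\lambda R^*/2}\sum e^{-\lambda|S|/2}$ to the sum in A4. The series converges, so this tends to zero. Every other model has $R(S)\ge N\kappa^{-2}\min_{j\le m}a_j^2$, and there are at most $(P+1)^p=e^{o(N)}$ of them. Hence A4 holds for $\mathbf J_n$, and so for all its sublists. ∎

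*Proof of the first half of d).* Fix $0<\rho<\rho^*$ and put $I_k=\{1,\ldots,\lfloor\sqrt k\rfloor\}$. For each $k$ take $\lceil e^{\rho k}\rceil$ disjoint blocks $U$ of $k$ lags outside $I_k$. Let $\mathbf J$ consist of all initial runs $\{1,\ldots,q\}$ and all the sets $I_k\cup U$. Its growth rate is $\rho$.

For $S=I_k\cup U$ put $G(S)=B(I_k)-B(S)=N\|a(S)-a(I_k)\|^2$. With $f=a-a(I_k)$, A1 gives
$$G(S)\le N\kappa^2\sum_{j\in U}\langle f,1_j\rangle^2,\qquad \sum_{j\ge1}\langle f,1_j\rangle^2\le\kappa^2\|f\|^2.$$
Hence, for each $k$,
$$\sum_UG(I_k\cup U)\le\kappa^4B(I_k).\tag{4.2}$$

Choose $\lambda>0$ with $\rho+\lambda<\rho^*$, and a small constant $\gamma\in(0,\lambda/4)$. Let $\omega=\omega_n\to\infty$ so slowly that $\omega\delta\to0$, $\omega p/N\to0$ and $\omega^2\le R^*$. Call $S=I_k\cup U$ *idle* if $R(S)\le\omega k$ and $G(S)\le\gamma k$.

We first check A4 for the models which are not idle. This is clear for the initial runs and for the models with $R(S)>\omega k$. For each $k$, the remaining ones number $O(\omega)$, by (4.2). Indeed, if $B(I_k)\le2\omega k$, each has $G(S)>\gamma k$, and otherwise each has $G(S)\ge B(I_k)/2$. Since $R(S)\ge\max(k,R^*)$ and $\omega^2\le R^*$, A4 follows.

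By Theorem 2.1 it now suffices to show that, with probability tending to one, every idle $S$ has a larger loss and a larger AIC than its $I_k$. An idle model has $k\ge R^*/\omega\to\infty$. By (3.3) and (3.1), if $\gamma$ is small enough, the inequalities
$$\lambda k\le W(S)\le(2-\lambda)k,\qquad 2|Z(a(S)-a(I_k))|\le\lambda k/4$$
fail on $E_n$ with probability at most $4e^{-(\rho+\lambda/2)k}$ for large $n$. The inequality $W(I_k)\le\lambda k/4$, needed only once for each $k$, fails with probability exponentially small in $k$. So all these inequalities hold simultaneously with probability tending to one.

Since $R(I_k)\le R(S)\le\omega k$, (3.5) then gives
$$L(S)-L(I_k)\ge(\lambda/2-o(1))k,\qquad \mathrm{RSS}(I_k)-\mathrm{RSS}(S)\le(2-\lambda/2+o(1))k.$$
By (3.6), applied to the models which are not idle, $\mathrm{RSS}(I_k)/N\to1$ uniformly over the $k$ concerned. Hence $\mathrm{AIC}(S)-\mathrm{AIC}(I_k)\ge(\lambda/2-o_p(1))k$, uniformly. ∎

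## 5. SELECTION IN A NORMAL MODEL

### 5.1. Hard families

Let $\Omega$ be a finite set of lags. Let $\Gamma$ be a symmetric matrix within $\eta\le1/2$ of the identity in operator norm. We observe
$$Y=\Gamma\mu+\Gamma^{1/2}\xi,\qquad \mu\in\mathbf R^\Omega,\quad \xi\sim N(0,I).$$
A *rule* is a possibly randomized function $T=T(Y)\subset\Omega$. Its loss is
$$\ell(T)=|Y_T-\mu|^2=|\mu|^2-g(T),\qquad g(T)=\sum_{j\in T}Y_j(2\mu_j-Y_j).$$
When $\Gamma=I$, this is variable selection in orthogonal regression.

A finite family $\mathbf G$ of sets of size at most $k$ is called *hard* if there are a set $\Omega$ containing its members and a prior for $\mu$ with the following property. For every such $\Gamma$ and every rule, with probability at least $c$,
$$\ell(T)>\min_{S\in\mathbf G}\ell(S)+ck\qquad\text{and}\qquad|\mu|^2+\min_{S\in\mathbf G}\ell(S)<Ck.\tag{5.1}$$
It is called *internally hard* if this holds for all rules with values in $\mathbf G$. In the lemmas below, hardness is asserted for $0<\eta\le\eta_0$ and $k\ge k_0(\eta)$. The positive constants $c,C,\eta_0$ and the function $k_0$ depend only on the constants in the hypothesis.

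We write $X\approx X'$ if $|X-X'|\le C\eta k$ with probability tending to one as $k\to\infty$, uniformly in $\Gamma$ and in the rule. Three facts will be used repeatedly.

First, each of our priors lives on a set $G$ of at most $Ck$ lags, independent of $\xi$, and has $|\mu|^2\le Ck$ with probability tending to one. The vector $((\Gamma^{1/2}-I)\xi)_G$ has covariance at most $\eta^2I$. Hence, with probability tending to one,
$$|Y_G-(\mu+\xi)_G|\le C\eta\sqrt k,\qquad |Y_G|^2\le Ck.\tag{5.2}$$
The set $G$ will always contain a member of $\mathbf G$. So the second inequality of (5.1) needs no further attention.

Second, suppose that, given a random element $\omega$ independent of $\xi$, the coordinates $\mu_j$ in a set $F\subset G$ are independent $N(0,\theta_j)$ with $0<\theta_j\le2$, while the other coordinates are fixed. Put $\Theta=\operatorname{diag}(\theta_j)$, and let $\Gamma_F$ be the principal submatrix on $F$. Given $\omega$ and $Y$, the vector $\mu_F$ is normal with covariance $\Sigma=(\Theta^{-1}+\Gamma_F)^{-1}\le2I$ and mean $\Sigma(Y-\Gamma\mu_{\Omega\setminus F})_F$. This mean is within $C\eta(|Y_F|+|\mu|)$ of $(\Theta^{-1}+I)^{-1}Y_F$. Therefore
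$$g(T\cap F)\approx\sum_{j\in T\cap F}\frac{\theta_j-1}{\theta_j+1}Y_j^2\tag{5.3}$$
for every rule, even one which knows $\omega$. We call a set $H$ *neutral* if its coordinates are standard normal, independent of each other and of all the rest. By (5.3), $g(T\cap H)\approx0$ for a neutral set.

Third, put $\phi(\theta)=(\theta-\log(1+\theta))/2$, so that $\phi(1)=\rho^*$. Suppose that $H$ is neutral and $S$ is random. Outside $H$, let $\mu$ have independent $N(0,\theta)$ coordinates on $U=S\setminus H$ and vanish elsewhere, where $|U|\le u$. Given $S$ and $\mu_H$, the Kullback–Leibler number of the law of $Y$, relative to its law when $U$ is empty, is $\sum\phi(\theta\lambda_i)$. Here the $\lambda_i$ are the eigenvalues of $\Gamma_U$. Thus the mutual information satisfies
$$\mathrm I(S;Y)\le u\,\phi((1+\eta)\theta).\tag{5.4}$$
If $S$ is uniform on $M$ values, Fano's inequality says that any estimate of $S$ is wrong with probability at least $1-(\mathrm I(S;Y)+\log2)/\log M$.

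### 5.2. Four obstructions

All families in this subsection are finite and consist of sets of size at most $k$. The constants $\beta,\epsilon,K$ are positive.

**Lemma 5.1**

*Let $\beta>\rho^*$. A family of at least $e^{\beta k}$ sets, with $|S\triangle S'|>\epsilon k$ for distinct members, is hard.*

*Proof.* Choose $\theta\in(1,2]$ with $\phi(\theta)<\beta$. Draw $S$ uniformly from the family. Let $\mu$ have independent $N(0,\theta)$ coordinates on $S$ and vanish elsewhere. By (5.3),
$$g(S)-g(T)\approx\frac{\theta-1}{\theta+1}|Y_{S\setminus T}|^2+|Y_{T\setminus S}|^2.\tag{5.5}$$
By (5.4) and Fano's inequality, there is $c_1>0$ such that every estimate of $S$ is wrong with probability at least $2c_1$, for small $\eta$ and large $k$.

Put $\tau=c_1\epsilon/8$ and $T'=\{j\in T:|Y_j|>\tau\}$. Estimating $S$ by the member nearest to $T'$, we see that $|T'\triangle S|>\epsilon k/2$ with probability at least $2c_1$. Given $S$, each $Y_j$ is normal with variance at least $1/2$, so $\mathrm P(|Y_j|\le\tau\mid S)\le2\tau$. By Markov's inequality, the number of $j\in S$ with $|Y_j|\le\tau$ exceeds $\epsilon k/4$ with probability at most $c_1$.

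Thus, with probability at least $c_1$, more than $\epsilon k/4$ elements of $T\triangle S$ have $|Y_j|>\tau$. The right side of (5.5) is then at least a fixed positive multiple of $k$. This gives (5.1) for small $\eta$. ∎

A large family need not contain many well separated sets. Its members may differ in only a few lags, each chosen from very many. The next lemma covers this case, by letting random weights determine the sizes of the coefficients.

**Lemma 5.2**

*Let $|H|\le Kk$. Suppose the sets $S\setminus H$, for $S$ in a family, take at least $e^{\beta k}$ distinct values of size at most $\beta k/100$. Then the family has a hard subfamily.*

*Proof.* Keep $M=\lceil e^{\beta k}\rceil$ members with distinct such remainders $S\setminus H$, and put $h=\log M$. Give the lags outside $H$ independent standard exponential weights $w_j$, and write $w(U)=\sum_{j\in U}w_j$. Let $S$ be the member whose remainder $U$ has the largest weight, and put $X=w(U)$.

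We claim that $\mathrm EX\ge\log M$ for any $M$ distinct sets. Bounds of this type are due to Barvinok and Samorodnitsky [2], and we include the short induction. The case $M=1$ is clear. Otherwise choose $j$ belonging to $M_1>0$ of the sets and missing from the other $M_0>0$. By the induction hypothesis,
$$\mathrm E(X\mid w_j)\ge\max(\log M_0,\ w_j+\log M_1).$$
The right side has expectation $\log M_0+M_1/M_0$ if $M_0\ge M_1$, and $\log M_1+1$ otherwise. Both are at least $\log M$.

In the other direction, $\mathrm P(X>x)\le e^h2^{h/100}e^{-x/2}$. Hence $\mathrm E(X;\,X>3h)\to0$.

Let $H$ be neutral. Let the part $\mu^\circ$ of $\mu$ outside $H$ have coordinates $(w_j/6)^{1/2}$ on $U$ and vanish elsewhere. Then
$$\mathrm I(w;Y)\le\tfrac12(1+\eta)\,\mathrm E|\mu^\circ|^2\le\mathrm EX/8.$$
Every fixed remainder $U'$ has $\mathrm Ee^{w(U')/2}\le2^{h/100}$. So, for any remainder $\hat U$ chosen from $Y$, the variational inequality for relative entropy gives
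$$\tfrac12\mathrm E\,w(\hat U)\le\mathrm EX/8+(h/100)\log2.$$
The variable $X-w(\hat U)$ therefore has mean at least $0.7h$, and it lies in $[0,X]$. It follows that it exceeds $h/2$ with probability at least $1/15-o(1)$. On that event $|\mu^\circ_{U\setminus\hat U}|^2\ge h/12$.

Given a rule $T$, put $f=Y_{T\setminus H}$. Take for $\hat U$ a remainder whose coordinate subspace is nearest to $f$. The distance from $\mu^\circ$ to that subspace is at most $2|f-\mu^\circ|$. So $|f-\mu^\circ|^2\ge h/48$ on the same event. By neutrality and (5.2),
$$\ell(T)-\ell(S)\approx|f-\mu^\circ|^2-|U|.$$
On that event the right side is at least $h/48-h/100$, which proves (5.1). ∎

**Lemma 5.3**

*A family of at least $e^{\beta k}$ subsets of a set $H$, with $|H|\le Kk$, is hard.*

*Proof.* Let $\Omega=H$ be neutral, so that $g(T)\approx0$ for every rule. By (5.2), $g(S)\approx\sum_{j\in S}x_j$ simultaneously for all $S\subset H$, where the $x_j=\mu_j^2-\xi_j^2$ are independent with mean zero.

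By Sauer's lemma [14], a family with more than $\sum_{i<d}\binom{|H|}i$ members cuts out every subset of some set $D$ of size $d$. Here we can take $d\ge c_1k$, with $c_1>0$ depending on $\beta$ and $K$. Choose a member $S$, as a function of $(x_j)_{j\in D}$ alone, with $S\cap D=\{j\in D:x_j>0\}$. The sum of the $x_j$ over $S\setminus D$ has mean zero and variance $O(k)$. Hence $g(S)\approx d\,\mathrm E\max(x_j,0)$, and (5.1) follows. ∎

**Lemma 5.4**

*Given $\beta,\epsilon\le1$, there is $\delta\in(0,\epsilon)$ with the following property, for every $K$. Let $|H|\le Kk$. Suppose a family has at least $e^{\beta\delta k/2}$ members, whose remainders $S\setminus H$ have a common size $u\ge\epsilon k$ and pairwise intersections of size at most $\delta k$. Then it has an internally hard subfamily.*

*Proof.* Put $\theta=\sqrt{\beta\delta}$ and $t=\theta-\theta^2/4$. Since $\phi(x)=x^2/4-x^3/6+O(x^4)$, we can take $\delta$ so small that
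$$\phi(\theta)<\theta^2/4<\phi(-t),\qquad 64\,\delta\log(e/\delta)<\epsilon\theta/8.\tag{5.6}$$
Keep $\lceil\exp(u\theta^2/4)\rceil$ members and draw $S$ uniformly from them. Let $H$ be neutral. Outside $H$, let $\mu$ have independent $N(0,\theta)$ coordinates on $U=S\setminus H$ and vanish elsewhere. By (5.4), (5.6) and Fano's inequality, $\mathrm P(T\ne S)$ is bounded away from zero for small $\eta$.

If $T$ is a member with remainder $U'$, then (5.2) and (5.3) give
$$g(T)\approx\frac{2\theta}{1+\theta}|Y_{U\cap U'}|^2-|Y_{U'}|^2,\qquad g(S)\approx(\theta-1)u.$$
Given $S$, the vector $Y$ is centred normal with covariance between $(1-\eta)I$ and $4I$. We use the Chernoff bounds
$$\mathrm P(\chi_u^2\le(1-t)u)\le e^{-u\phi(-t)},\qquad \mathrm P(\chi^2_d>x)\le2^{d/2}e^{-x/4}.$$
There are at most $(e/\delta)^{\delta k}$ subsets of $U$ of size at most $\delta k$. Hence, with probability tending to one, every remainder $U'\ne U$ satisfies
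$$|Y_{U'}|^2\ge(1-\eta)(1-t)u,\qquad |Y_{U\cap U'}|^2\le32\,\delta k\log(e/\delta).$$
Apart from an event of vanishing probability, $T\ne S$ therefore implies
$$g(S)-g(T)\ge\theta^2u/4-64\,\theta\delta k\log(e/\delta)-C\eta k\ge(\epsilon\theta^2/8-C\eta)k.$$
This proves (5.1) for small $\eta$. ∎

### 5.3. Every large family contains an obstruction

**Theorem 5.1**

*Let $b>0$. Every family of at least $e^{bk}$ sets of size at most $k$ has an internally hard subfamily. If $b>\rho^*$, it has a hard subfamily. These statements hold for $0<\eta\le\eta_0$ and $k\ge k_0(\eta)$, where $c,C,\eta_0$ and the function $k_0$ depend only on $b$.*

*Proof.* We may suppose that the family is finite.

Let first $b>\rho^*$, and write $b=\beta_1+2\beta$ with $\beta_1>\rho^*$ and $\beta>0$. Choose $\epsilon\le\beta/100$ so small that $\sum_{i\le\epsilon k}\binom ki\le e^{\beta k}$. Take a maximal subfamily whose mutual distances $|S\triangle S'|$ exceed $\epsilon k$. If it has at least $e^{\beta_1k}$ members, Lemma 5.1 applies.

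Otherwise some member $H$ is within distance $\epsilon k$ of at least $e^{2\beta k}$ members. At most $e^{\beta k}$ of these share any one remainder $S\setminus H$. So there are at least $e^{\beta k}$ distinct remainders, each of size at most $\epsilon k$, and Lemma 5.2 applies.

For general $b$, put $\beta=\min(b/4,1)$ and $\epsilon=\beta/100$, and take $\delta$ from Lemma 5.4. Define
$$\Phi(H)=\sum_Se^{-\beta|S\setminus H|}.$$
Start from $H=\emptyset$. As long as some set of at most $k$ lags increases $\Phi$ by a factor greater than $e^{\beta\delta k/4}$ when added to $H$, add it. Since $\Phi$ can grow by at most the factor $e^{\beta k}$ altogether, we stop with $|H|\le4k/\delta$.

Choose $u$ such that the class $\mathbf G_1$ of members with $|S\setminus H|=u$ contributes at least $\Phi(H)/(k+1)$. Since $\Phi(H)\ge e^{3\beta k}$, this class has at least $e^{2\beta k}$ members for large $k$.

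Suppose $u<\epsilon k$. If $\mathbf G_1$ has at least $e^{\beta k}$ distinct remainders, Lemma 5.2 applies. If not, at least $e^{\beta k}$ members share a remainder $U$, and Lemma 5.3 applies with $H\cup U$.

Suppose $u\ge\epsilon k$. For any remainder $U$, the stopping rule gives
$$\frac1{|\mathbf G_1|}\sum_{S\in\mathbf G_1}e^{\beta|S\cap U|}\le(k+1)\frac{\Phi(H\cup U)}{\Phi(H)}\le(k+1)e^{\beta\delta k/4}.$$
Thus, for large $k$, the fraction of $\mathbf G_1$ with $|S\cap U|>\delta k$ is at most $e^{-\beta\delta k/2}$. Pick members one at a time, each time discarding those which meet the new remainder in more than $\delta k$ lags. This yields at least $e^{\beta\delta k/2}$ members, and Lemma 5.4 applies. ∎

## 6. RETURN TO AUTOREGRESSIVE MODELS

We now prove the negative statements of Theorem 4.1, in the form (4.1).

### 6.1. Choice of the families

In each case we choose, for every $m$, a finite family $\mathbf G_m\subset\mathbf J$ whose members contain $\{1,\ldots,m\}$. The size $k$ in (5.1) depends on $m$. The constants $c,C,\eta_0$ do not, so that one small $\eta$ can be fixed for all $m$.

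For c), fix $b\in(\rho^*,\rho)$. For every $m$ we have $\nu_m(k)\ge e^{bk}$ for infinitely many $k$. Theorem 5.1 supplies a hard $\mathbf G_m$, which lies in $\mathbf J_n$ for all large $n$.

For the second half of d), start from the collection of Section 4.2. Add all sets lying between $\{1,\ldots,q\}$ and $\{1,\ldots,q+\lfloor\rho q\rfloor\}$, for $q\ge1$. The added sets have growth rate at most $\rho\log2$, so the rate of the collection remains $\rho$. Lemma 5.3, with $q$ large, supplies a hard $\mathbf G_m$.

For b), fix $b\in(0,\rho)$ and take an internally hard $\mathbf G_m$ from Theorem 5.1. Divide the sample sizes into infinitely many infinite classes. For $n$ in the $m$th class, use the sublist $\mathbf G_m$ if it is contained in $\mathbf J_n$, and use $\mathbf J_n$ otherwise.

### 6.2. Failure near a process of finite order

Put $r=\eta/4$, and let $\mathcal A$ be the closed ball $\sum|a_j|\le r$ in $\ell^1$. For Gaussian processes in this ball,
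$$(1-\eta)|v|^2\le\|v\|^2\le(1+\eta)|v|^2.$$
Fix a selection $\tilde S$, and a point $a^0$ in the interior of $\mathcal A$ whose support is exactly $\{1,\ldots,m\}$. Let $\Omega$ be the finite set attached to $\mathbf G_m$, and let $\Gamma$ be the covariance matrix of $(z_{t-j})_{j\in\Omega}$ under $a^0$. For $j\le P$ define
$$Y_j=N^{-1/2}\sum_{t=1}^Nz_{t-j}\,(z_t-z_t(a^0)).$$

Consider the alternatives $a=a^0+\mu/\sqrt N$, with $\mu\in\mathbf R^\Omega$. They are Gaussian autoregressions of a fixed finite order, and $n/N\to1$. Under $a^0$, the log likelihood ratio of all $n$ observations is therefore
$$\mu'Y_\Omega-\tfrac12\mu'\Gamma\mu+o_p(1),$$
and $Y_\Omega$ converges in law to $N(0,\Gamma)$.

Take a subsequence along which $(Y_\Omega,\tilde S\cap\Omega)$ converges in law under $a^0$. In case b), take it within the $m$th class. By Le Cam's third lemma [18, Theorem 6.6], the pair also converges under each alternative. The new limit has density $\exp(\mu'Y-\mu'\Gamma\mu/2)$ with respect to the old one. So it consists of $Y\sim N(\Gamma\mu,\Gamma)$ and a randomized rule $T(Y)$ which does not depend on $\mu$. In case b), this rule takes values in $\mathbf G_m$.

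By hardness there is a fixed $\mu$ for which (5.1) has probability at least $c$. The inequalities in (5.1) are strict. Hence, under $a^0+\mu/\sqrt N$, they hold for $(Y_\Omega,\tilde S\cap\Omega)$ with probability at least $c-o(1)$ along the subsequence.

It remains to compare $\ell$ with $L$. If $S\supset\{1,\ldots,m\}$, then $\sqrt N(\hat a(S)-a^0)=\hat\Gamma_S^{-1}Y_S$, where $\hat\Gamma_S$ is the sample covariance matrix. By Lemma 3.1, with probability tending to one, all these matrices are within $2\eta$ of the identity. Then, with an absolute constant $C_0$,
$$\big|L(S)^{1/2}-|Y_S-\mu|\big|\le C_0\eta\,(|Y_S-\mu|+|\mu|).\tag{6.1}$$
Also $|Y_S-\mu|^2\ge\ell(S\cap\Omega)$, with equality for $S\in\mathbf G_m$.

On the event (5.1), both $|\mu|$ and $(\min\ell)^{1/2}$ are below $\sqrt{Ck}$, while
$$\ell(T)^{1/2}-(\min\ell)^{1/2}\ge(\sqrt{C+c}-\sqrt C)\sqrt k.$$
If $\eta$ was fixed small enough in terms of $c$ and $C$, then (6.1) gives $L(\tilde S)>(1+c')\min_SL(S)$, where $c'\in(0,c/2)$ depends only on $c$ and $C$. If instead $\tilde S$ omits one of the first $m$ lags, its loss is at least a fixed multiple of $N$, and the same inequality holds for large $n$.

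We have found points of $\mathcal A$ arbitrarily near $a^0$, and arbitrarily large $n$, for which
$$\mathrm P_a\big(L(\tilde S)>(1+c')\min_SL(S)\big)>c'.\tag{6.2}$$

### 6.3. Failure at a fixed process

For fixed $n$, the density of the observations and each loss $L(S)$ are continuous in $a\in\mathcal A$. By Fatou's lemma, the probability in (6.2) is lower semicontinuous in $a$. The set $O_l$ of points satisfying (6.2) for some $n\ge l$ is therefore open. It is dense by Section 6.2, because the points $a^0$ used there are dense.

Each set $\{a\in\mathcal A:a_j\ne0\}$ is also open and dense. By Baire's theorem, the intersection of all these sets is dense, and its complement is of the first category. Every point of the intersection is a regular process satisfying (4.1), with the constant $c'$. This completes the proof of Theorem 4.1. ∎

Some questions remain. We have not decided whether a list with $\rho=\rho^*$ can admit an efficient selection, nor which of the lists with $0<\rho<\rho^*$ do. We also do not know whether the logarithms in A3 or the exponential moment in A2 can be removed.
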